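\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\mR}{\mathcal R}
\newcommand{\mA}{\mathcal A}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\step}[1]{\smallskip\underline{\it #1 step:}}
\let\e=\varepsilon
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\area}{area}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title[The cost of prescribing the orbital derivative]{The cost of prescribing the orbital derivative of a complete Lyapunov function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Giesl, Hafstein and Suhr, the orbital derivative of a complete Lyapunov function can be prescribed on any compact set that avoids the chain recurrent set. We study how far this theorem can be made quantitative. Consider a smooth, periodically forced planar system with a trapping region as a flow on $\R^3$, and prescribe a generic periodic derivative over the times $[-T,T]$. We show that the least $L^1$-norm of the gradient is $e^{(h+o(1))T}$, where $h$ is the topological entropy of the period map. We also give a polynomial vector field on $\R^4$ with the complete Lyapunov function $\|x\|^2$ for which prescribing the derivative $-1$ on the shell $\delta\le\|x\|\le2\delta$, even up to a constant factor, takes $e^{c/\delta^2}$ simplices or Wendland basis functions of fixed degree. Finally we prove an upper bound for all systems. It is exponential in the oscillation of a given Lyapunov function, and the constant in its exponent is optimal.
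\end{abstract}

\maketitle

\section{Introduction}

A complete Lyapunov function for an autonomous differential equation decreases strictly along the orbits outside the chain recurrent set and distinguishes the chain transitive components by its values. The notion goes back to Auslander and Conley \cite{Au,Co}, and smooth functions of this kind were constructed in \cite{BS,FP,HS}.

Giesl, Hafstein and Suhr \cite{GHS} proved that the orbital derivative of such a function can be made equal to any sufficiently smooth negative function on any compact set disjoint from the chain recurrent set. Their motivation is numerical. Collocation methods replace the inequality $\dot\tau<0$ by an equation $\dot\tau=g$, see \cite{Gi,AGH}, and their error estimates contain a Sobolev norm of an exact solution \cite{GW}. The theorem of \cite{GHS} supplies a solution, by modifying a given Lyapunov function, but no bound on it. One would like to improve the theorem so that the new function is not much larger or more complicated than the given one.

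We show that this is impossible, and we measure the loss. Our main result, Theorem \ref{T1}, concerns smooth, periodically forced planar systems with a trapping region. As flows on $\R^3$ they have no chain recurrent points and a linear Lyapunov function. Nevertheless, for generic periodic $g$ the least $L^1$-norm of $\nabla\tau$ over the times $[-T,T]$ has exponential growth rate equal to the topological entropy of the period map.

Theorem \ref{T2} exhibits the same effect in a bounded region, for one polynomial vector field on $\R^4$ with a degenerate, globally asymptotically stable equilibrium and the Lyapunov function $\|x\|^2$. At distance $\delta$ from the equilibrium, every function that solves $\dot\tau=-1$ up to a constant factor changes monotonicity at least $e^{c/\delta^2}$ times on a circular arc. This bounds the polynomial degree, the number of simplices and the number of collocation points from below, however the simplices or points are placed. Theorem \ref{T3} is the quantitative version of \cite{GHS} that does hold for all systems: the loss is at most one exponential, whose optimal constant we find.

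Earlier lower bounds concern systems for which \emph{all} Lyapunov functions in some class are complicated. Ahmadi and Jungers \cite{AJ} showed that the necessary degree or number of pieces is unbounded for switched linear systems. The closest work known to us is that of Zhao, Zhao and Gan \cite{ZZG}. They construct families of stable polynomial systems whose polynomial and rational Lyapunov functions need a degree exponential in the ratio of Lipschitz constant to decay rate, using exponentially many comparison intervals on arcs. Our systems have Lyapunov functions of degree one or two, so the whole cost comes from prescribing the derivative. Moreover, Theorem \ref{T1} gives the exact rate for each system in its class rather than a worst case.

Counting oscillations is also a known technique for neural networks \cite{Te}, where it has been related to the entropy of interval maps \cite{BZL}. There the function to be represented is given. Here any first integral may be added to a solution, so $\tau$ can be made constant on any one cross-section. We show that it cannot be simple on two distant cross-sections at once.

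Section \ref{def} contains the definitions and statements. The three theorems are proved in Sections \ref{S1}, \ref{S2} and \ref{S3}, and Section \ref{concl} gives our conclusions.

\section{Definitions \& Main Results}\label{def}

Throughout, $X\colon U\to\R^n$ is a $C^l$ vector field on an open set $U\subset\R^n$, $l\in\N\cup\{\infty\}$, with local flow $\Phi$. We write $\dot\tau=\nabla\tau\cdot X$, and $\|\cdot\|$ is the Euclidean norm or the associated operator norm. A point $p$ belongs to the {\bf chain recurrent set} $\mR_X$ if for each $t_*>0$ and each continuous $\e\colon U\to(0,\infty)$ there are points $p=p_0,\dots,p_m=p$, $m\ge1$, and times $t_i\ge t_*$ with $\|\Phi_{t_i}(p_i)-p_{i+1}\|\le\e(\Phi_{t_i}(p_i))$.

\begin{definition}
A $C^l$-function $\tau\colon U\to\R$ is a {\bf complete Lyapunov function} if $\dot\tau<0$ on $U\setminus\mR_X$, $\nabla\tau=0$ on $\mR_X$, the set $\tau(\mR_X)$ is nowhere dense, and the nonempty sets $\tau^{-1}(t)\cap\mR_X$ are the chain transitive components.
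\end{definition}

The theorem of \cite{GHS} provides such a function with $\dot\tau=g$ on $K$ whenever $K\subset U\setminus\mR_X$ is compact and $g$ is negative and $C^l$ near $K$. Our lower bounds hold for a much larger class of functions, which need only be defined on $K$.

\begin{definition}
Let $v,g_1,g_2\colon K\to\R$ be continuous. We write $g_1\le\dot v\le g_2$ on $K$ if
\[
\int_0^tg_1(\Phi_s(p))\,ds\le v(\Phi_t(p))-v(p)\le\int_0^tg_2(\Phi_s(p))\,ds
\]
for every orbit segment $\Phi_{[0,t]}(p)\subset K$. We say that $v$ {\bf turns at least $m$ times} on an arc if the arc contains at least $m$ pairwise disjoint closed subarcs on none of which $v$ is monotone.
\end{definition}

For the first theorem let $D\subset\R^2$ be a compact domain with smooth boundary and
\begin{equation}\label{per}
X(\xi,z)=(F(\xi,z),1),\qquad(\xi,z)\in\R^2\times\R,
\end{equation}
where $F$ is $C^\infty$, is $1$-periodic in $z$, and points strictly into $D$ along $\partial D$. Then $\mR_X=\emptyset$ and $-z$ is a complete Lyapunov function. The period map $f\colon D\to D$ is defined by $\Phi_1(\xi,0)=(f(\xi),1)$.

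Let $g\colon\R^3\to(-\infty,0)$ be $C^\infty$ and $1$-periodic in $z$. Its mean over an $f$-orbit of period $m$ through $\xi$ is $\frac1m\int_0^mg(\Phi_t(\xi,0))\,dt$. We call $g$ {\bf generic} if its means over distinct hyperbolic periodic orbits of $f$ are distinct. There are at most countably many such orbits, so this excludes only countably many closed hyperplanes.

\begin{thm}\label{T1}
Let $X$ be as in \eqref{per}, let $h$ be the topological entropy of $f$, let $g$ be generic, and put $K_T:=D\times[-T,T]$.
\begin{itemize}
\item[(i)] With the infimum taken over all complete Lyapunov functions with $\dot\tau=g$ on $K_T$,
\[
\lim_{T\to\infty}\frac1T\log\,\inf_\tau\int_{K_T}\|\nabla\tau\|=h.
\]
\item[(ii)] For every $h'\in(0,h)$ there is $\e>0$ such that the following holds for all large $T$. Every Lipschitz function $v$ with $g-\e\le\dot v\le g+\e$ on $K_T$ satisfies $\int_{K_T}\|\nabla v\|\ge e^{h'T}$ and turns at least $e^{h'T}$ times on some line segment in $K_T$.
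\end{itemize}
\end{thm}

\begin{remark}
We have $h>0$ whenever $f$ has a transverse homoclinic point. In that case, by H\"older's inequality, all Sobolev norms of order at least one grow exponentially as well. Some condition on $g$ is needed, as $g\equiv-1$ shows. Since $\dot\tau=g$ for $X$ means $\dot\tau=-1$ for $X/|g|$, the theorem also describes the equation $\dot\tau=-1$ for generic periodic time changes of $X$.
\end{remark}

For the second theorem write $x=(u,w)\in\R^2\times\mathbb C=\R^4$ and $r=\|x\|$. For $\omega,\mu>0$ define polynomial vector fields
\begin{equation}\label{poly}
\begin{aligned}
Z(x)&:=\bigl(|w|^2u_2,\ |w|^2u_1-u_1^3+\mu u_1\operatorname{Re}(w^2),\ i\omega r^2w\bigr),\\
X(x)&:=\bigl(\|u\|^2+r^4\bigr)\bigl(r^2Z(x)-(x\cdot Z(x))\,x-r^6x\bigr),
\end{aligned}
\end{equation}
and let $S_\delta:=\{\delta\le\|x\|\le2\delta\}$.

\begin{thm}\label{T2}
Fix $\omega>0$ sufficiently small and then $\mu>0$ sufficiently small. For the vector field \eqref{poly} there is $c>0$ such that the following holds for all small $\delta>0$.
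\begin{itemize}
\item[(i)] We have $\mR_X=\{0\}$, and $\|x\|^2$ is a complete Lyapunov function. A constant multiple $v$ of it satisfies $-2^{11}\delta^{-2}\le\dot v\le-1$ on $S_\delta$.
\item[(ii)] Every continuous $v$ with $-c\,\delta^{-2}\le\dot v\le-1$ on $S_\delta$ turns at least $e^{c/\delta^2}$ times on some circular arc in $S_\delta$.
\item[(iii)] Let $v$ be as in (ii) and $N,d\in\N$. Suppose that $v$ is a polynomial of degree at most $d$ on each of $N$ simplices covering $S_\delta$, or that
\begin{equation}\label{rbf}
v(x)=\sum_{j=1}^Np_j\bigl(x,\|x-x_j\|\bigr)\,\mathbf 1_{\{\|x-x_j\|\le R_j\}}
\end{equation}
with points $x_j\in\R^4$, radii $R_j\in(0,\infty]$ and polynomials $p_j$ of degree at most $d$. Then $Nd\ge e^{c/\delta^2}$.
\end{itemize}
\end{thm}

\begin{remark}
After multiplying $v$ by a constant, (ii) applies to solutions of $\dot v=-1$ or $\dot v=-\|x\|^2$ with any fixed relative error below $1$, on any set containing $S_\delta$. By (i), the tolerance $c\delta^{-2}$ is optimal up to the constant. Collocation with a Wendland kernel at $N$ points produces a function of the form \eqref{rbf}, with $d$ depending only on the kernel \cite{Gi}. The order $\delta^{-2}$ of the exponent is also optimal, see Remark \ref{Rup}.
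\end{remark}

The third theorem limits what such examples can achieve.

\begin{thm}\label{T3}
Let $X\colon U\to\R^n$ be $C^l$ and $k\in\N$, $k\le l$. Let $K$ be compact and suppose that $W:=\{x\in\R^n\,|\,\dist(x,K)\le\rho\}\subset U\setminus\mR_X$, where $\rho>0$. Let $g$ be negative and $C^l$ near $W$, and let $V$ be a complete $C^\infty$-Lyapunov function with $\dot V\le-1$ on $W$. Put
\[
T:=\tfrac12\bigl(\max_WV-\min_WV\bigr),\qquad L:=\max_W\|DX\|,
\]
and let $B\ge2$ be an upper bound for $T$, $1/\rho$ and the $C^k$-norms of $X$, $\nabla V$ and $g$ on $W$.
\begin{itemize}
\item[(i)] There is a complete $C^l$-Lyapunov function $\tau$ with $\dot\tau=g$ on $K$, $\tau=BV$ outside $W$, and
\[
\max_W\|D^j\tau\|\le B^{C}e^{jLT}\quad\text{for }1\le j\le k,\qquad C=C(n,k).
\]
\item[(ii)] If $n=2$, this function also satisfies $\int_W\|\nabla\tau\|\le B^C\area(W)$.
\item[(iii)] For no $j$ and no $\theta<1$ can $e^{jLT}$ in (i) be replaced by $e^{\theta jLT}$, even for real analytic data in the plane.
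\end{itemize}
\end{thm}

By (ii), three is the lowest dimension in which the exponential growth of Theorem \ref{T1} can occur.

\section{Proof of Theorem \ref{T1}}\label{S1}

The lower bounds in Theorems \ref{T1} and \ref{T2} both come from Proposition \ref{P1}, which concerns pairs of functions on a horseshoe. Lemma \ref{L1} supplies the horseshoes. We state both, deduce the theorem, and then prove them. The following definitions are a form of the Conley--Moser conditions \cite{Mo}.

A {\bf square} $Q\subset\R^2$ is the image of $[-1,1]^2$ under an affine isomorphism, which provides coordinates $(x_1,x_2)$ on $Q$. A {\bf horizontal curve} in $Q$ is the graph $x_2=\phi(x_1)$ of a $1$-Lipschitz function $\phi\colon[-1,1]\to[-1,1]$. A {\bf vertical curve} is such a graph $x_1=\psi(x_2)$. Every horizontal curve meets every vertical curve, since $\psi\circ\phi$ has a fixed point.

Let $G$ be a diffeomorphism of $\R^2$ and $\lambda>1$. A compact set $H\subset Q\cap G^{-1}(Q')$ is a {\bf $\lambda$-branch} of $G$ from the square $Q$ to the square $Q'$ if:
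\begin{itemize}
\item[(B1)] For every horizontal curve $I\subset Q$ the set $G(I\cap H)$ is a horizontal curve in $Q'$. For every vertical curve $J\subset Q'$ the set $H\cap G^{-1}(J)$ is a vertical curve in $Q$.
\item[(B2)] For $x,y\in H$ the coordinate differences $d=x-y$ and $d'=G(x)-G(y)$ satisfy
\begin{align*}
|d_1|\ge|d_2|\ &\Longrightarrow\ |d_1'|\ge\max(|d_2'|,\lambda|d_1|),\\
|d_2'|\ge|d_1'|\ &\Longrightarrow\ |d_2|\ge\max(|d_1|,\lambda|d_2'|).
\end{align*}
\end{itemize}
Branches compose: if $H'$ is a $\lambda'$-branch of $G'$ from $Q'$ to $Q''$, then $H\cap G^{-1}(H')$ is a $\lambda\lambda'$-branch of $G'\circ G$.

A {\bf horseshoe} for $G$ consists of pairwise disjoint $2$-branches $H_0,\dots,H_{N-1}$, $N\ge2$, from a square $Q$ to itself. A point $x$ has {\bf itinerary} $i_0\dots i_{M-1}$ if $G^j(x)\in H_{i_j}$ for $0\le j<M$. If $x$ and $y$ have the same itinerary of length $M$, then
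\begin{equation}\label{close}
\|G^j(x)-G^j(y)\|\le C_Q\,2^{-\min(j,M-j)},\qquad0\le j\le M.
\end{equation}
Indeed, by (B2) the larger coordinate of the difference at time $j$ at least doubles at every step, either forwards until time $M$ or backwards until time $0$.

\begin{prop}\label{P1}
Consider a horseshoe for $G$, a set $\mA\subset\{0,\dots,N-1\}$ with at least two elements, and $M=2\nu+k+2$ with $\nu,k\in\N$. Let $v_0,v_1\colon Q\to\R$ satisfy
\begin{equation}\label{gap}
\bigl[v_0(x)-v_1(G^M(x))\bigr]-\bigl[v_0(y)-v_1(G^M(y))\bigr]\ge1
\end{equation}
whenever $x$ and $y$ have itineraries
\begin{equation}\label{words}
\ba\,i\,0^k\,j\,\bb\quad\text{and}\quad\ba\,i'\,1^k\,j'\,\bb,\qquad\ba,\bb\in\mA^\nu,\quad i,j,i',j'\in\mA,
\end{equation}
respectively. Then for every horizontal curve $I$ and every vertical curve $J$:
\begin{itemize}
\item[(i)] the total variations satisfy $\Var_Iv_0+\Var_Jv_1\ge|\mA|^\nu$;
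\item[(ii)] $v_0$ turns at least $|\mA|^\nu$ times on $I$, or $v_1$ does so on $J$.
\end{itemize}
\end{prop}

Below, a hyperbolic set is compact and invariant and has one-dimensional stable and unstable bundles. The next lemma is a standard graph transform statement, in the form that we need.

\begin{lemma}\label{L1}
Let $\Gamma$ be a hyperbolic set of a smooth diffeomorphism $f$ of $\R^2$, let $p\in\Gamma$ and $\eta>0$. There are a square $Q\ni p$ of diameter at most $\eta$, a neighborhood $O$ of $p$ and $m_0\in\N$ with the following property. If $m\ge m_0$, $y\in\Gamma\cap O$ and $f^m(y)\in O$, then $y$ lies in a $2$-branch $H$ of $f^m$ from $Q$ to $Q$ such that $\|f^j(x)-f^j(y)\|\le\eta$ for all $x\in H$ and $0\le j\le m$.
\end{lemma}

We also use two published results on a $C^\infty$-diffeomorphism $f$ of a closed surface with topological entropy $h$.
\begin{itemize}
\item[(K1)] If $0<h''<h$, there is a hyperbolic set $\Gamma$ with
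\[
\limsup_{m\to\infty}\tfrac1m\log\#\{y\in\Gamma\,|\,f^m(y)=y\}>h''.
\]
This is Katok's theorem \cite{Ka}, see \cite[Theorems S.5.9 and 18.5.1]{KH}.
\item[(K2)] We have $\limsup_{m\to\infty}\frac1m\log\int\|Df^m\|\le h$. This is contained in Kozlovski's integral formula for the entropy \cite{Ko}, which rests on Yomdin's theory \cite{Yo}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{T1}]
\underline{\it Prelude:} Write $D=\{\varrho\le0\}$, where $\varrho\colon\R^2\to\R$ is smooth, tends to $\infty$ at infinity and has $0$ as a regular value. After multiplying $\varrho$ by a large constant, $\nabla\varrho\cdot F<0$ wherever $0\le\varrho\le2$. Let $\beta$ be smooth, equal to $1$ on $(-\infty,1]$, positive on $(-\infty,2)$ and zero on $[2,\infty)$. Let $\phi_{s,z}$ be the map from time $z$ to time $s$ of the equation $\xi'=\beta(\varrho(\xi))F(\xi,s)$. Then $\phi_{1,0}$ extends $f$ to a diffeomorphism of $\R^2$, again denoted by $f$. It is the identity outside $D':=\{\varrho\le2\}$, so we may also regard it as a diffeomorphism of a large flat torus.

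Points of the collar $\{0\le\varrho<2\}$ enter the interior of $D$ in forward time and stay there, and they approach $\{\varrho=2\}$ in backward time. So the collar contains no recurrent points. By the variational principle the extension has entropy $h$, and hence so has its inverse. Since $f=\mathrm{id}$ and $Df=\mathrm{id}$ on $\{\varrho\ge2\}$, every hyperbolic set lies in the interior of $D$.

\step{1$^{st}$} We prove the upper bound in (i). Put
\[
\tau_0(\xi,z):=\int_0^zg(\phi_{s,z}(\xi),s)\,ds,\qquad A:=\max_{D'\times\R}|g|.
\]
Where $\varrho\le1$ we have $\dot\tau_0=g$ and $\tau_0\le A\max(-z,0)\le Ae^{-z}$. Let $\chi$ be a smooth nonincreasing function of $\varrho$, equal to $1$ for $\varrho\le0$ and to $0$ for $\varrho\ge1$. Then $\dot\chi\ge0$, so $\tau:=\chi\tau_0+(1-\chi)Ae^{-z}$ satisfies
\[
\dot\tau=\chi g-(1-\chi)Ae^{-z}+\dot\chi\,(\tau_0-Ae^{-z})<0.
\]
Thus $\tau$ is a complete Lyapunov function, and $\tau=\tau_0$, $\dot\tau=g$ on $D\times\R$.

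We have $\phi_{s,z}=\phi_{s,\lfloor s\rfloor}\circ f^{\lfloor s\rfloor-\lfloor z\rfloor}\circ\phi_{\lfloor z\rfloor,z}$. The two outer factors are diffeomorphisms of $D'$ with uniformly bounded bi-Lipschitz constants. Moreover $\partial_z\tau_0=g-F\cdot\nabla_\xi\tau_0$ on $K_T$. For $T\ge1$ it follows that
\[
\int_{K_T}\|\nabla\tau\|\le CT^2\max_{|m|\le T+1}\int_{D'}\|Df^m\|\le e^{(h+o(1))T},
\]
where we applied (K2) to $f$ and $f^{-1}$.

If $h=0$ this proves (i), because $\dot\tau=g$ implies $\|\nabla\tau\|\ge|g|/\|X\|$. If $h>0$, the lower bound in (i) follows from (ii), which we prove next.

\step{2$^{nd}$} We choose a horseshoe. Fix $h''\in(h',h)$ and $\Gamma$ as in (K1). Hyperbolic sets are expansive, so there is $\eta<\dist(\Gamma,\partial D)$ such that the orbits of any two distinct points of $\Gamma$ are at some time more than $2\eta$ apart. Cover $\Gamma$ by finitely many of the neighborhoods $O$ from Lemma \ref{L1}. For a suitable large $m$, one of them contains $N\ge e^{h''m}>m$ fixed points $y_0,\dots,y_{N-1}\in\Gamma$ of $G:=f^m$. Their branches are pairwise disjoint by the choice of $\eta$, so they form a horseshoe in a square $Q\subset D$.

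Put $\gamma(\xi):=-\int_0^mg(\Phi_t(\xi,0))\,dt$. Since $N>m$, the points $y_i$ do not all lie on one $f$-orbit. As $g$ is generic, we can number them so that $\Delta:=\gamma(y_0)-\gamma(y_1)>0$.

Let $\mA:=\{0,\dots,N-1\}$, and let $x,y$ have itineraries \eqref{words}. Then
\begin{equation}\label{birk}
\sum_{q=0}^{M-1}\bigl[\gamma(G^q(x))-\gamma(G^q(y))\bigr]\ge k\Delta-C
\end{equation}
with $C$ independent of $\nu$, $k$ and the words. Indeed, $\gamma$ is Lipschitz on $Q$, so by \eqref{close} the blocks $\ba$ and $\bb$ contribute a bounded amount, as do the two single letters. On the middle block we apply \eqref{close} to compare the orbit of $x$ with $y_0$ and that of $y$ with $y_1$.

\step{3$^{rd}$} We apply Proposition \ref{P1}. Fix $\theta>0$ with $(1-\theta)h''>h'$ and put
\[
\nu:=\Bigl\lfloor\frac{(1-\theta)T}m\Bigr\rfloor,\quad k:=\Bigl\lfloor\frac{\theta T}m\Bigr\rfloor,\quad\e:=\frac{\theta\Delta}{5m},\quad z_0:=-\lfloor T\rfloor,\quad z_1:=z_0+mM.
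\]
For large $T$ we have $z_1\le T-1$. Let $v$ be as in (ii). For $t\in[0,1]$ and $i=0,1$ define $v_i^t(\xi):=v(\Phi_t(\xi,z_i))$ on $Q$. If $x$ and $G^M(x)$ lie in $Q$, integration along the orbit of $(x,z_0)$ gives
\[
\Bigl|v_0^t(x)-v_1^t(G^M(x))-\sum_{q=0}^{M-1}\gamma(G^q(x))\Bigr|\le2\e T+2A.
\]
By \eqref{birk}, the left-hand side of \eqref{gap} for $v_0^t,v_1^t$ is at least $k\Delta-4\e T-C-4A\ge\e T-C'$. So \eqref{gap} holds for all large $T$.

Take $I=\{x_2=s\}$ and $J=\{x_1=s\}$, which are line segments. Proposition \ref{P1}(ii) with $t=0$ shows that $v$ turns at least $N^\nu$ times on $I\times\{z_0\}$ or on $J\times\{z_1\}$. Next, integrate Proposition \ref{P1}(i) over $s\in[-1,1]$ and $t\in[0,1]$. The two maps $(\xi,t)\mapsto\Phi_t(\xi,z_i)$ from $Q\times[0,1]$ to $K_T$ are translates of one fixed embedding, so $\int_{K_T}\|\nabla v\|\ge cN^\nu$ with $c>0$ independent of $T$ and $v$. Since $N^\nu\ge e^{h''((1-\theta)T-m)}$, both claims of (ii) follow.
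\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
For a word $\mathbf w$ of length $q$ let $H_{\mathbf w}$ be the set of points with itinerary $\mathbf w$, which is a branch of $G^q$. Put
\[
I_{\mathbf w}:=I\cap H_{\mathbf w},\qquad J_{\mathbf w}:=J\cap G^q(H_{\mathbf w}).
\]
By (B1) these sets are homeomorphic to a horizontal and to a vertical curve, so they are closed subarcs of $I$ and $J$. Distinct words of equal length give disjoint subarcs. Moreover $I_{\mathbf w}\subset I_{\mathbf w'}$ if $\mathbf w$ begins with $\mathbf w'$, and $J_{\mathbf w}\subset J_{\mathbf w'}$ if $\mathbf w$ ends with $\mathbf w'$.

The horizontal curve $G^q(I_{\mathbf w})$ meets $J$. Hence for any words \eqref{words} there are $x,y\in I$ with these itineraries and with $G^M(x),G^M(y)\in J$. They satisfy
\[
x\in I_{\ba i},\quad y\in I_{\ba i'},\quad G^M(x)\in J_{j\bb},\quad G^M(y)\in J_{j'\bb},
\]
and \eqref{gap} can be written as
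\begin{equation}\label{gap2}
\bigl[v_0(x)-v_0(y)\bigr]+\bigl[v_1(G^M(y))-v_1(G^M(x))\bigr]\ge1.
\end{equation}
Thus $\Var_{I_\ba}v_0+\Var_{J_\bb}v_1\ge1$. Summing over $\ba=\bb\in\mA^\nu$ gives (i).

If (ii) fails, there are $\ba,\bb\in\mA^\nu$ such that $v_0$ is monotone on $I_\ba$ and $v_1$ is monotone on $J_\bb$. The subarcs $I_{\ba i}$ of $I_\ba$ are disjoint, so we can choose $i\ne i'$ in $\mA$ such that every value of $v_0$ on $I_{\ba i}$ is at most every value on $I_{\ba i'}$. Independently, we can choose $j\ne j'$ such that every value of $v_1$ on $J_{j'\bb}$ is at most every value on $J_{j\bb}$. Then both brackets in \eqref{gap2} are nonpositive, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L1}]
Take a continuous adapted norm on $\Gamma$, in which $Df$ expands the unstable bundle and $Df^{-1}$ expands the stable bundle by at least $\lambda_0>1$. For $q\in\Gamma$ choose unit vectors $e^u(q)$, $e^s(q)$ in these bundles, and let $Q_q$ be the square parametrized by $q+\rho x_1e^u(q)+\rho x_2e^s(q)$. Fix $\lambda\in(1,\lambda_0)$ and $\sigma>0$ with $\lambda_0-\sigma\ge\lambda$ and $\lambda_0^{-1}+\sigma\le\lambda^{-1}$.

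Choose $\rho>0$ small, so that in particular all $Q_q$ have diameter at most $\eta$, and then $\rho'>0$ small. By continuity of the splitting, for all $q,q'\in\Gamma$ with $\|f(q)-q'\|\le\rho'$ the map $f$ reads
\[
G(x)=(\alpha_1x_1,\alpha_2x_2)+R(x),\qquad|\alpha_1|\ge\lambda_0,\quad|\alpha_2|\le\lambda_0^{-1},
\]
in the coordinates of $Q_q$ and $Q_{q'}$. Here $R$ is bounded by $\sigma$ and $\sigma$-Lipschitz on $[-1,1]^2$ in the maximum norm.

We claim that $H:=Q_q\cap f^{-1}(Q_{q'})$ is a $\lambda$-branch. For any two points of $Q_q$ we have $|d_2'|\le\lambda^{-1}\max(|d_1|,|d_2|)$, and $|d_1'|\ge\lambda|d_1|$ if $|d_1|\ge|d_2|$. This gives the first implication of (B2). It also shows that $|d_2'|\ge|d_1'|$ forces $d=0$ or $|d_2|>|d_1|$, which gives the second.

For (B1), note that $|G_2|<1$ on $Q_q$, while on the two sides $x_1=\pm1$ the function $G_1$ has modulus larger than $1$ and opposite signs. So $G_1$ takes all values in $[-1,1]$ on a horizontal curve $I$, and $G(I\cap H)$ is a horizontal curve by (B2). If $J$ is the vertical curve $x_1=\psi(x_2)$, then $G_1-\psi(G_2)$ has a zero on each segment $x_2=\mathrm{const}$. These zeros form $H\cap G^{-1}(J)$, which is therefore a vertical curve by (B2). This proves the claim.

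Let $Q:=Q_p$ and take $m_0\ge2$ with $\lambda^{m_0}\ge2$. Let $O\subset Q$ be a neighborhood of $p$ such that $O$ and $f(O)$ have diameter at most $\rho'$. Composing the branches along the sequence $p,f(y),\dots,f^{m-1}(y),p$ gives the required branch of $f^m$.
\end{proof}

\section{Proof of Theorem \ref{T2}}\label{S2}

The angular motion of \eqref{poly} is a forced Duffing oscillator, which runs through a number of periods of order $\delta^{-2}$ while an orbit crosses $S_\delta$. The factor $a(x):=\|u\|^2+r^4$ slows down the orbits that stay near the saddle of the oscillator.

\begin{proof}[Proof of Theorem \ref{T2}]
\underline{\it Prelude:} We have $x\cdot X(x)=-a(x)r^8<0$ for $x\ne0$. Hence the origin is globally asymptotically stable, $\mR_X=\{0\}$, and $r^2$ is a complete Lyapunov function. For $r\le1$ we have $r^4\le a\le2r^2$. So $v=r^2/(2\delta^{12})$ satisfies $1\le-\dot v\le2^{11}\delta^{-2}$ on $S_\delta$, which proves (i).

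For $w\ne0$ introduce $\xi:=u/|w|$ and $\varphi:=\arg w$, and put $\kappa:=1+\|\xi\|^2=r^2/|w|^2$. Both $\xi$ and $\varphi$ are constant along rays, and $|w|$ is a first integral of $Z$. In the time $s$ given by $ds=ar^4\,dt$ the system therefore becomes
\begin{equation}\label{duff}
(r^{-2})'=2,\qquad\varphi'=\omega,\qquad\xi'=\frac1\kappa\bigl(\xi_2,\ \xi_1-\xi_1^3+\mu\xi_1\cos2\varphi\bigr).
\end{equation}
We consider the solutions with $\varphi=\omega s$. The right-hand side of the equation for $\xi$ grows at most linearly, so its time-$2\pi/\omega$ map $f$ is a diffeomorphism of $\R^2$. For small $\mu$ the fixed point $0$ is a hyperbolic saddle.

\step{1$^{st}$} We find a horseshoe for an iterate of $f$. We use Melnikov's theorem \cite{Me,Pa} in the following form. Let $\xi'=F_0(\xi)+\mu F_1(\xi,s)$ be a smooth planar system, periodic in $s$, and let $\xi^0$ be a solution for $\mu=0$ that is homoclinic to a hyperbolic saddle. If
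\[
\mathcal M(s_0):=\int_\R e^{-\int_0^s\operatorname{div}F_0(\xi^0)}\,F_0(\xi^0(s))\wedge F_1(\xi^0(s),s+s_0)\,ds
\]
has a simple zero, then for small $\mu\ne0$ the continuation of the saddle has a transverse homoclinic point for the period map.

In \eqref{duff} we have $\xi^0=(q(\sigma),q'(\sigma))$ with $q(\sigma)=\sqrt2/\cosh\sigma$, where $s=s(\sigma)=\int_0^\sigma\kappa$ is odd, increasing and of linear growth. Along this solution $\operatorname{div}F_0=-\frac{d}{ds}\log\kappa$, so the exponential weight equals $\kappa/3$. Since $qq'$ is odd,
\begin{align*}
\mathcal M(s_0)&=\frac13\int_\R qq'\cos\bigl(2\omega(s(\sigma)+s_0)\bigr)\,d\sigma\\
&=-\frac{\sin(2\omega s_0)}3\int_\R qq'\sin(2\omega s(\sigma))\,d\sigma.
\end{align*}
As $\omega\to0$, the last integral divided by $2\omega$ tends to $\int_\R qq's(\sigma)\,d\sigma<0$. Hence for small $\omega$ and then small $\mu$ the saddle $0$ has a transverse homoclinic point $\zeta$.

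The orbit of $\zeta$ together with $0$ is a hyperbolic set $\Gamma$. Apply Lemma \ref{L1} with $p=0$ and $2\eta<\dist(\zeta,\Gamma\setminus\{\zeta\})$ to the points
\[
y_0=0,\qquad y_1=f^{-m/2}(\zeta),\qquad y_2=f^{-m/2-1}(\zeta),
\]
where $m$ is large and even. Comparing the iterates at times $m/2$ and $m/2+1$ shows that the three branches $H_0,H_1,H_2$ are pairwise disjoint. They form a horseshoe for $G:=f^m$ in a square $Q$. One application of $G$ takes the $s$-time $P:=2\pi m/\omega$.

\step{2$^{nd}$} We prove (ii). Put
\[
\mA:=\{1,2\},\qquad\nu:=\lfloor\delta^{-2}/(20P)\rfloor,\qquad k:=3\nu,\qquad M=5\nu+2.
\]
For small $\delta$ we have $MP\le7\nu P\le\frac38\delta^{-2}$. Let $\pi_r(\xi):=r(\xi,1)/\sqrt{1+\|\xi\|^2}\in\R^2\times\mathbb C$. By \eqref{duff}, the orbit of $\pi_{2\delta}(\xi)$ stays in $S_\delta$ for $0\le s\le MP$. It ends at $\pi_{r_1}(G^M(\xi))$, where $r_1^{-2}=\frac14\delta^{-2}+2MP$. In the original time this passage lasts
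\[
t(\xi)=\int_0^{MP}\frac{ds}{r^6\bigl(\|\xi(s)\|^2/\kappa+r^2\bigr)}.
\]

Let $x,y\in Q$ have itineraries \eqref{words}. The itinerary of $y$ contains only the letters $1$ and $2$. The compact set $H_1\cup H_2$ does not contain the equilibrium $0$, so $\|\xi(s)\|^2/\kappa\ge c_1>0$ along the orbit of $y$, with $c_1$ independent of $\delta$. Hence
\[
t(y)\le\delta^{-8}/c_1.
\]
The itinerary of $x$ contains the block $0^{3\nu}$. During the middle third of this block, \eqref{close} and Gronwall's inequality give $\|\xi(s)\|\le C2^{-\nu}\le\delta$. Hence
\[
t(x)\ge\frac{\nu P}{(2\delta)^6\cdot5\delta^2}\ge c_2\delta^{-10}.
\]

Let $v$ be as in (ii) with $c\le c_1c_2/2$, and put $v_0:=v\circ\pi_{2\delta}$ and $v_1:=v\circ\pi_{r_1}$. The left-hand side of \eqref{gap} is at least
\[
t(x)-c\,\delta^{-2}t(y)\ge\tfrac12c_2\delta^{-10}\ge1.
\]
Apply Proposition \ref{P1}(ii) to line segments $I$ and $J$. Each $\pi_r$ maps line segments to arcs of great circles. So $v$ turns at least $2^\nu\ge e^{c_3/\delta^2}$ times on a circular arc in $S_\delta$, where $c_3>0$ does not depend on $c$ or $\delta$. We take $c\le c_3/6$.

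\step{3$^{rd}$} We prove (iii). It suffices to cut the arc at no more than $C(Nd)^5$ points into pieces on which $v$ is monotone, since then $C(Nd)^5\ge e^{c_3/\delta^2}$. Parametrize the arc by the angle. A nonzero trigonometric polynomial of degree at most $d$ has at most $2d$ zeros on it.

In the case of simplices, each simplex is defined by five affine inequalities. Cut at the zeros of those affine functions that do not vanish identically on the arc. There are at most $10N$ such points. Each remaining open piece lies in one simplex, so at most $2d$ further cuts per piece suffice.

In the case \eqref{rbf} we count zeros with Wronskians, as in \cite{KPT}. The functions $s_j:=\|x-x_j\|^2$ are trigonometric polynomials of degree at most one. Cut at the isolated zeros of $s_j$ and $s_j-R_j^2$, which are at most $4N$ points. On each remaining open piece $v=\sum_{j=0}^NA_j\sqrt{s_j}$, where $s_0=1$ and the $A_j$ are trigonometric polynomials of degree at most $d$. By induction,
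\[
(A_j\sqrt{s_j})^{(i)}=A_{ji}\,s_j^{1/2-i}
\]
with trigonometric polynomials $A_{ji}$ of degree at most $d+i$.

Suppose that $v'$ does not vanish identically on the piece. Let $\phi_1,\dots,\phi_q$, $q\le N+1$, be a maximal linearly independent subfamily of the functions $(A_j\sqrt{s_j})'$. For $i\le q$, the Wronskian of $\phi_1,\dots,\phi_i$ is a positive function times a trigonometric polynomial of degree at most $i(d+i)$. It does not vanish identically, because these functions are analytic and linearly independent. So the $q$ Wronskians have at most $2q^2(d+q)$ zeros altogether. On an interval where none of them vanishes, a nontrivial linear combination of $\phi_1,\dots,\phi_q$ has at most $q-1$ zeros \cite{Po}. Thus $v'$ has at most $CN^3(d+N)$ zeros on each of the at most $4N+1$ pieces, as required.
\end{proof}

\section{Proof of Theorem \ref{T3}}\label{S3}

As in \cite{GHS}, we start from a large multiple of $V$ and correct it near $K$. We make the correction by one integral formula, which uses the flow only up to a time close to $T$.

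\begin{proof}[Proof of Theorem \ref{T3}]
\underline{\it Prelude:} The exponent $C$ may change from line to line and depends only on $n$ and $k$. Let $d(x):=\dist(x,K)$. By mollification there is a smooth $\chi\colon\R^n\to[0,1]$ with $\chi=1$ on $K$, $\chi=0$ on $\{d\ge\rho/4\}$ and $\|\chi\|_{C^k}\le B^C$. Fix a smooth nonincreasing $\psi\colon\R\to[0,1]$ with $\psi(0)=1$ and $\psi(1)=0$. Let $V_0$ be the midpoint of $[\min_WV,\max_WV]$, and put
\begin{gather*}
\kappa:=\frac{4B}\rho(1-\chi),\qquad b:=\chi\,(g-B\dot V),\\
b_+:=b\,\psi\bigl(B(V-V_0)\bigr),\qquad b_-:=b-b_+.
\end{gather*}
All four functions are nonnegative and $C^l$, with $C^k$-norms at most $B^C$. In the first three steps $\Phi$ denotes the complete flow of a compactly supported vector field that equals $X$ near $W$.

\step{1$^{st}$} We construct $\tau$. Define
\begin{equation}\label{upm}
u_\pm(x):=\pm\int_0^\infty b_\pm(\Phi_{\mp t}(x))\,\psi\Bigl(\int_0^t\kappa(\Phi_{\mp s}(x))\,ds\Bigr)dt.
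\end{equation}
An orbit segment that meets both $\{d\le\rho/4\}$ and $\{d\ge\rho/2\}$ spends at least the time $\rho/(4B)$ between these sets. The integral of $\kappa$ along it is therefore at least $1$. So the integrand in \eqref{upm} vanishes unless the whole segment from $x$ to $\Phi_{\mp t}(x)$ lies in $\{d<\rho/2\}$.

On such a segment $\dot V\le-1$ and $|V-V_0|\le T$. Moreover $V\le V_0+1/B$ where $b_+\ne0$, and $V\ge V_0$ where $b_-\ne0$. Hence the integrand also vanishes for $t>T+1/B$. It follows that $u_\pm$ are $C^l$ and supported in $\{d\le\rho/2\}$. Differentiating along the flow gives
\[
\dot u_\pm(x)=b_\pm(x)+\kappa(x)\int_0^\infty b_\pm(\Phi_{\mp t}(x))\,\psi'\Bigl(\int_0^t\kappa(\Phi_{\mp s}(x))\,ds\Bigr)dt\le b_\pm(x),
\]
with equality on $K$. Thus $\tau:=BV+u_++u_-$ satisfies
\[
\dot\tau\le(1-\chi)B\dot V+\chi g<0\quad\text{on }W
\]
and $\dot\tau=g$ on $K$. It equals $BV$ outside $W$, in particular near $\mR_X$, so it is a complete Lyapunov function.

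\step{2$^{nd}$} We estimate the derivatives. For $|t|\le T+1/B$ let $E_t$ be the set of points whose orbit stays in $W$ between the times $0$ and $t$. On $E_t$ we have
\begin{equation}\label{gron}
\|D^j\Phi_t\|\le B^Ce^{jL|t|},\qquad1\le j\le k.
\end{equation}
For $j=1$ this is Gronwall's inequality. For $j\ge2$, the derivative $D^j\Phi_s$ solves the variational equation with initial value $0$ and a source term which, by induction, is at most $B^Ce^{jL|s|}$. Variation of constants gives \eqref{gron}, since $|t|\le2B$.

The integrand of \eqref{upm} vanishes on the open complement of $E_{\mp t}$. On $E_{\mp t}$, each term of its $j$th derivative contains flow derivatives of total order $j$, and its other factors and integrations contribute at most $B^C$. Hence $\|D^ju_\pm\|\le B^Ce^{jL(T+1/B)}$. As $L\le B$, this proves (i).

\step{3$^{rd}$} Let $n=2$. By the form of the first derivative of \eqref{upm}, (ii) follows once we show that $\int_{E_t}\|D\Phi_t\|\le B^C\area(W)$ for $|t|\le T+1/B$.

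On $W$ we have $1/B\le\|X\|\le B$, because $\dot V\le-1$. Let $\perp$ denote rotation by a right angle, let $x\in E_t$, and put $\mathcal J_s:=\det D\Phi_s(x)>0$. For $s$ between $0$ and $t$, the map $D\Phi_s(x)$ sends $X(x)$ to $X(\Phi_s(x))$. Write
\[
D\Phi_s(x)X^\perp(x)=\alpha_sX(\Phi_s(x))+\beta_sX^\perp(\Phi_s(x)).
\]
Taking determinants gives $0<\beta_s\le B^4\mathcal J_s$. The variational equation gives
\[
\alpha_s'\,\|X\|^2=\beta_s\bigl(DX\,X^\perp-(DX\,X)^\perp\bigr)\cdot X,
\]
so $|\alpha_s'|\le2L\beta_s$. Therefore
\[
\|D\Phi_t(x)\|\le B^C\Bigl(1+\mathcal J_t+\Bigl|\int_0^t\mathcal J_s\,ds\Bigr|\Bigr).
\]
Since $\int_{E_t}\mathcal J_s\,dx=\area(\Phi_s(E_t))\le\area(W)$, the claim follows.

\step{4$^{th}$} For (iii) take $R\ge1$ and
\[
X(x,y)=(1,-y\tanh x),\quad V=-x,\quad g=-e^y,\quad K=[-R,R]\times[-\tfrac12,\tfrac12],
\]
with $\rho=\frac12$. Then $T=R+\frac12$ and $L\le1$, and we can take $B=O(R)$. The curves $y=s/\cosh x$ are orbits. So every solution of $\dot\tau=g$ on $K$ satisfies
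\[
\tau\Bigl(R,\frac s{\cosh R}\Bigr)-\tau\Bigl(-R,\frac s{\cosh R}\Bigr)=-\int_{-R}^Re^{s/\cosh x}\,dx,\qquad|s|\le\tfrac12.
\]
Differentiating $j$ times at $s=0$ gives
\[
\partial_y^j\tau(-R,0)-\partial_y^j\tau(R,0)=\cosh^jR\int_{-R}^R\frac{dx}{\cosh^jx}\ge c_je^{jT}
\]
with $c_j>0$. For $\theta<1$ and large $R$ this exceeds $2B^Ce^{\theta jLT}$.
\end{proof}

\begin{remark}\label{Rup}
For the vector field \eqref{poly} take $K=S_\delta$ and $\rho=\delta/2$. Let $\phi$ be a smooth positive function equal to $1/(ar^4)$ near $W$, and apply Theorem \ref{T3} to $\phi X$ with $g=-\phi$, $V=8\delta^{-4}r^2$ and $k=2$. Near $W$ the field $\phi X$ is the sum of $-r^2x$ and a field homogeneous of degree one, so $L$ is bounded independently of $\delta$. Also $T\le25\delta^{-2}$, and $B$ is at most a power of $1/\delta$. We obtain a complete Lyapunov function for $X$ with $\dot\tau=-1$ on $S_\delta$ and $\|D^2\tau\|\le e^{C/\delta^2}$ on $W$. The piecewise affine interpolant $v$ of $\frac32\tau$ on a regular triangulation with $e^{C'/\delta^2}$ simplices then satisfies $-2\le\dot v\le-1$ on $S_\delta$. So the least number of simplices for this task is $\exp(\Theta(\delta^{-2}))$.
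\end{remark}

\section{Conclusions}\label{concl}

Prescribing the orbital derivative on a compact set costs at most the exponential factor of Theorem \ref{T3}, and the constant in its exponent cannot be lowered. For smooth, periodically forced planar systems with a trapping region and generic periodic $g$, the growth rate of the least $L^1$-norm of the gradient is the topological entropy. For the polynomial system \eqref{poly}, no placement of simplices or Wendland centers avoids exponential size, although a quadratic Lyapunov function is available.

The lower bounds concern functions whose orbital derivative stays comparable to the prescribed one. They do not exclude that a collocation method returns a decreasing function while missing its target by a wide margin. They do show that a guarantee obtained by approximating the equation can require exponentially many unknowns on systems where the inequality, as used in \cite{GAHW}, has a linear or quadratic solution.

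\begin{thebibliography}{99}

\bibitem{AJ} A.~A. Ahmadi and R.~M. Jungers, \emph{Lower bounds on complexity of Lyapunov functions for switched linear systems}, Nonlinear Anal. Hybrid Syst. \textbf{21} (2016), 118--129.

\bibitem{AGH} C.~Arg\'aez, P.~Giesl, and S.~Hafstein, \emph{Iterative construction of complete Lyapunov functions}, Proceedings of SIMULTECH 2018, SciTePress, 2018.

\bibitem{Au} J.~Auslander, \emph{Generalized recurrence in dynamical systems}, Contrib. Differential Equations \textbf{3} (1964), 65--74.

\bibitem{BS} P.~Bernard and S.~Suhr, \emph{Lyapounov functions of closed cone fields: from Conley theory to time functions}, Comm. Math. Phys. \textbf{359} (2018), 467--498.

\bibitem{BZL} K.~Bu, Y.~Zhang, and Q.~Luo, \emph{Depth-width trade-offs for neural networks via topological entropy}, arXiv:2010.07587.

\bibitem{Co} C.~Conley, \emph{Isolated invariant sets and the Morse index}, CBMS Regional Conference Series 38, Amer. Math. Soc., 1978.

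\bibitem{FP} A.~Fathi and P.~Pageault, \emph{Smoothing Lyapunov functions}, Trans. Amer. Math. Soc. \textbf{371} (2019), 1677--1700.

\bibitem{Gi} P.~Giesl, \emph{Construction of global Lyapunov functions using radial basis functions}, Lecture Notes in Math. 1904, Springer, 2007.

\bibitem{GAHW} P.~Giesl, C.~Arg\'aez, S.~Hafstein, and H.~Wendland, \emph{Construction of a complete Lyapunov function using quadratic programming}, Proceedings of ICINCO 2018, SciTePress, 2018.

\bibitem{GHS} P.~Giesl, S.~Hafstein, and S.~Suhr, \emph{Existence of complete Lyapunov functions with prescribed orbital derivative}, arXiv:2107.00634.

\bibitem{GW} P.~Giesl and H.~Wendland, \emph{Meshless collocation: error estimates with application to dynamical systems}, SIAM J. Numer. Anal. \textbf{45} (2007), 1723--1741.

\bibitem{HS} S.~Hafstein and S.~Suhr, \emph{Smooth complete Lyapunov functions for ODEs}, J. Math. Anal. Appl. \textbf{499} (2021), 125003.

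\bibitem{Ka} A.~Katok, \emph{Lyapunov exponents, entropy and periodic orbits for diffeomorphisms}, Publ. Math. IH\'ES \textbf{51} (1980), 137--173.

\bibitem{KH} A.~Katok and B.~Hasselblatt, \emph{Introduction to the modern theory of dynamical systems}, with a supplement by A.~Katok and L.~Mendoza, Cambridge University Press, 1995.

\bibitem{KPT} P.~Koiran, N.~Portier, and S.~Tavenas, \emph{A Wronskian approach to the real $\tau$-conjecture}, J. Symbolic Comput. \textbf{68} (2015), 195--214.

\bibitem{Ko} O.~S. Kozlovski, \emph{An integral formula for topological entropy of $C^\infty$ maps}, Ergodic Theory Dynam. Systems \textbf{18} (1998), 405--424.

\bibitem{Me} V.~K. Melnikov, \emph{On the stability of the center for time-periodic perturbations}, Trans. Moscow Math. Soc. \textbf{12} (1963), 1--57.

\bibitem{Mo} J.~Moser, \emph{Stable and random motions in dynamical systems}, Princeton University Press, 1973.

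\bibitem{Pa} K.~J. Palmer, \emph{Exponential dichotomies and transversal homoclinic points}, J. Differential Equations \textbf{55} (1984), 225--256.

\bibitem{Po} G.~P\'olya, \emph{On the mean-value theorem corresponding to a given linear homogeneous differential equation}, Trans. Amer. Math. Soc. \textbf{24} (1922), 312--324.

\bibitem{Te} M.~Telgarsky, \emph{Benefits of depth in neural networks}, Proceedings of COLT 2016, 1517--1539.

\bibitem{Yo} Y.~Yomdin, \emph{Volume growth and entropy}, Israel J. Math. \textbf{57} (1987), 285--300.

\bibitem{ZZG} Y.~Zhao, T.~Zhao, and T.~Gan, \emph{Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity}, arXiv:2612.03890.

\end{thebibliography}

\end{document}
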